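# Sharp Regret Bounds for Episodic Risk-Sensitive Linear Quadratic Regulator with Unknown Noise Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A risk-sensitive controller is meant to guard against the tails of the noise. Existing regret bounds for the risk-sensitive linear quadratic regulator take the noise to be exactly Gaussian, so these tails never have to be learned. We study the episodic problem in which both the system matrices and the noise distribution are unknown, and the log-density of the noise is only known to be Gaussian to leading order at infinity. The optimal policy is then nonlinear in general.

We show that the optimal regret over $N$ episodes is governed by one number $\lambda\ge1$, computed from the Riccati equation and a Lyapunov recursion. The regret is $\Theta(\log N)$ if $\lambda<2$ and $N^{1-2/\lambda+o(1)}$ if $\lambda\ge2$. As the risk parameter increases to its breakdown value, the exponent takes every value in $[0,1)$.

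The lower bounds hold even if the system matrices and the first two noise moments are known, and the noise density is within a factor arbitrarily close to one of the Gaussian density. A single algorithm attains the upper bounds under an identifiability condition. Without that condition its bound has an additional $\sqrt N$ term, which disappears for generic noise distributions under mild rank conditions.

## 1 Introduction

Risk-sensitive reinforcement learning (RL) replaces the expected total cost by a criterion that gives extra weight to rare and costly outcomes. Its basic model with continuous states and actions is the linear exponential-of-quadratic regulator (LEQR) of Jacobson (1973); see also Whittle (1990). The dynamics are linear, the costs are quadratic, and the objective is the entropic risk of the total cost. With Gaussian noise, a Riccati equation gives an optimal linear feedback.

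Xu, Gao and He (2025) obtained the first regret bounds for episodic LEQR. In their model the system matrices are unknown and the noise is standard Gaussian. They prove that greedy least squares has regret $O(\log N\log\log N)$ under an identifiability condition, and that added exploration gives $\widetilde O(\sqrt N)$ without it. Risk aversion affects only the constants. They list lower bounds and nonlinear risk-sensitive control among the open problems.

Knowledge of the noise distribution plays very different roles in the risk-neutral and risk-sensitive problems. The optimal policy of the risk-neutral linear quadratic regulator (LQR) is the same for every centered noise with finite variance. The optimal LEQR policy depends on the whole distribution, including values that the agent may never observe. This leads to the question of this paper: *what is the price of risk sensitivity when the tails have to be learned?*

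We answer it for noise with log-density $-|w|^2/2+o(|w|^2)$. Gaussian tails are the relevant borderline, because the exponential of a quadratic cost is not integrable against substantially heavier tails. The answer is given by an explicit *tail index* $\lambda$, defined in (5). We obtain three main results.

- First, we give a certainty-equivalent algorithm with regret $O(\log N)$ if $\lambda<2$ and $N^{1-2/\lambda+o(1)}$ if $\lambda\ge2$, provided that the optimal policy is self-exploring. Otherwise the bound has an additional $O(\sqrt N)$ term. The algorithm does not need to know which case holds (Theorem 1).
- Second, we show that the rates $\log N$ and $N^{1-2/\lambda+o(1)}$ cannot be improved, even when the system matrices are known. For any algorithm, the exponent $1-2/\lambda$ is also unavoidable at a generic *fixed* noise distribution (Theorem 2). In particular, $\sqrt N$ regret is impossible when $\lambda>4$.
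- Third, under mild rank conditions, we show that the optimal policy is self-exploring for an open dense set of noise distributions. On this set, every algorithm that plays linear feedback has linear regret (Theorem 3).

There are two main technical difficulties. The first is that the value functions are no longer quadratic, so there is no finite-dimensional Riccati equation to perturb. We analyze the Bellman equation directly, and show that the optimal policy is Hölder continuous in the noise distribution with every exponent $\alpha\le1$ below $2/\lambda$. We do this in a norm in which the distribution can be estimated at the parametric rate in every dimension.

The second is that the hard instances combine two rare events. An unusual sequence of past disturbances leads to a large state, and at that state the best action depends on an unobserved part of the tail. As a result, regret can be polynomial even when every exponential moment in the Bellman recursion has a finite-variance empirical estimate (Section 5).

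For risk-neutral LQR, the rates $\log N$ and $\sqrt N$ are well understood (Mania et al., 2019; Simchowitz and Foster, 2020; Basei et al., 2022). Liu (2026a) characterizes the boundary between them in structured models, and his logarithmic bound needs no knowledge of the noise distribution. Liu (2026b) finds other polynomial rates under partial observation. They come from degenerate information about a finite-dimensional parameter, which is a different mechanism from ours. Our use of doubling epochs follows Basei et al. (2022) and Xu et al. (2025). Self-exploration by nonlinear feedback appears in the risk-neutral work of Szpruch et al. (2021).

In tabular RL with bounded rewards, entropic risk costs an exponential constant and leaves the exponent of $N$ unchanged (Fei et al., 2020). Sadana et al. (2024) study the bias of empirical entropic risk in static problems, assuming that the exponentiated loss has finite variance. For a one-step problem, our exponent agrees with the known rate for estimating a mean under infinite variance (Bubeck et al., 2013; Devroye et al., 2016). We borrow from that literature the idea of hiding a perturbation on a set of probability about $1/N$. To our knowledge, no regret bound, upper or lower, was previously available for LEQR with an unknown noise distribution.

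## 2 Problem Formulation

### 2.1 The LEQR problem with non-Gaussian noise

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad t=0,\dots,T-1,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, the initial state $x_0$ is fixed, and the $w_t$ are i.i.d. with law $\mu$. Write $\theta=[A\ B]$ and $z_t=(x_t,u_t)$. Let $Q,Q_T\succeq0$, $R\succ0$ and $\gamma>0$. A policy $\pi$ may be history dependent and randomized. Its cost is
$$J^\pi=\frac1\gamma\log\mathbb E\,e^{\gamma\mathcal C},\qquad \mathcal C=\sum_{t=0}^{T-1}c(x_t,u_t)+\tfrac12x_T^\top Q_Tx_T,$$
where $c(x,u)=\frac12(x^\top Qx+u^\top Ru)$. We set $J^\star=\inf_\pi J^\pi$ and $\operatorname{Gap}_\mu(\pi)=J^\pi-J^\star$.

Let $\varphi$ denote the standard Gaussian law and its density. Fix a continuous function $b$ on $\mathbb R^n$ with $\inf b>0$ and $b(w)=o(|w|^2)$ at infinity. The noise class is
$$\mathcal M=\Big\{\mu=h\varphi:\ \int d\mu=1,\ \int w\,d\mu=0,\ |\log h|\le b\Big\}.$$
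Let $\mathcal M_0\subset\mathcal M$ consist of the laws with identity covariance. Both sets are convex and complete in the $L^1$ metric. No smoothness of $h$ is assumed.

A small constant $b$ gives a small neighborhood of the Gaussian model. The choice $b(w)=C(1+|w|)$, with $C$ large enough, covers Gaussian noise plus an arbitrary independent centered disturbance with a given bound.

The Bellman recursion starts from $V_T(x)=\frac12x^\top Q_Tx$ and reads
$$\begin{aligned}W_t(y)&=\frac1\gamma\log\int e^{\gamma V_{t+1}(y+w)}\mu(dw),\\ G_t(x,u)&=c(x,u)+W_t(Ax+Bu),\qquad V_t(x)=\min_uG_t(x,u).\end{aligned}\tag{1}$$
We denote the minimizer by $\pi_t^{\theta,\mu}(x)$.

For $\mu=\varphi$, Jacobson (1973) solves (1) by the Riccati equation $P_T=Q_T$,
$$\begin{aligned}S_t&=(I-\gamma P_{t+1})^{-1},&\widetilde P_{t+1}&=S_tP_{t+1},\\ H_t&=R+B^\top\widetilde P_{t+1}B,&K_t&=-H_t^{-1}B^\top\widetilde P_{t+1}A,\\ F_t&=A+BK_t,&P_t&=Q+K_t^\top RK_t+F_t^\top\widetilde P_{t+1}F_t.\end{aligned}\tag{2}$$
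We call $\theta$ *feasible* if $I-\gamma P_{t+1}\succ0$ for all $t$, and we consider only feasible systems. The Gaussian optimal policy is $u_t=K_tx_t$. The Gaussian solutions $V_t^\circ$ and $W_t^\circ$ of (1) equal $\frac12x^\top P_tx$ and $\frac12y^\top\widetilde P_{t+1}y$ up to additive constants. Lemma 1 shows that $\pi^{\theta,\mu}$ is well defined and optimal for every $\mu\in\mathcal M$.

### 2.2 Finite-horizon episodic RL

The agent knows $Q,Q_T,R,\gamma,b$ and a compact set $\Theta$ containing $\theta$. It does not know $\theta$ or $\mu\in\mathcal M$. In episode $i$ it chooses a policy $\pi^i$ from past observations, possibly at random. As in Xu et al. (2025),
$$\operatorname{Regret}(N)=\sum_{i=1}^N\big(J^{\pi^i}-J^\star\big).$$
The case $\Theta=\{\theta\}$ is that of known system matrices. In all other cases we assume $T\ge2$.

A single episode with a poor controller can have infinite cost. For the upper bound we therefore impose the following condition on the prior information.

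**Assumption 1.** Every $\theta\in\Theta$ is feasible. For all $\theta,\theta'\in\Theta$, the linear policy $(K_t(\theta'))$ has finite cost on the system $\theta$ with Gaussian noise.

A linear policy has finite Gaussian cost exactly when $\gamma M\prec I$, where $M$ is the Hessian of $\mathcal C$ as a function of the noise sequence. Hence Assumption 1 holds for a sufficiently small ball around any feasible system. It also holds for any compact set when $\gamma$ is small enough.

### 2.3 The tail index

Completing the square shows that
$$q_t(w\mid y):=e^{\gamma V^\circ_{t+1}(y+w)-\gamma W_t^\circ(y)}\varphi(w)\tag{3}$$
is the density of $\mathcal N(\gamma\widetilde P_{t+1}y,S_t)$. Let $\mathbb Q$ be the law of the chain
$$x_{t+1}=F_tx_t+w_t,\qquad w_t\mid x_t\sim q_t(\cdot\mid F_tx_t).$$
This is the law of the optimal Gaussian trajectory after reweighting by $e^{\gamma\mathcal C}$. Under $\mathbb Q$, the conditional law of $w_t$ is $\mathcal N(L_tx_t,S_t)$ and the covariance of $x_t$ is $X_t$, where
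$$L_t=\gamma\widetilde P_{t+1}F_t,\qquad X_0=0,\qquad X_{t+1}=S_tF_tX_tF_t^\top S_t+S_t.\tag{4}$$
We define
$$\lambda_t=\lambda_{\max}\big(S_t+2L_tX_tL_t^\top\big),\qquad\lambda=\max_{0\le t<T}\lambda_t,\qquad\beta=\Big(1-\frac2\lambda\Big)_+.\tag{5}$$
These quantities depend on neither $\mu$ nor $b$.

To interpret $\lambda_t$, draw two conditionally independent copies $w_t,w_t'$ given $x_t$. With $D_t=L_tX_tL_t^\top$, their joint covariance under $\mathbb Q$ is
$$\begin{pmatrix}S_t+D_t&D_t\\D_t&S_t+D_t\end{pmatrix},\tag{6}$$
and its largest eigenvalue is $\lambda_t$. Two copies appear because the loss is quadratic in the error of the action.

## 3 A regret upper bound

### 3.1 A minimum-distance certainty-equivalent algorithm

The empirical distribution of the noise has no tails. We therefore plan with its projection onto $\mathcal M$, in a norm that we now define.

Fix $\chi\in C_c^\infty((-1,1)^n)$ such that the translates $\chi_j=\chi(\cdot-j)$, $j\in\mathbb Z^n$, satisfy $\sum_j\chi_j^2=1$. For a finite signed measure $\rho$, set
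$$\|\rho\|_*^2=\sum_{j\in\mathbb Z^n}\frac{\|\chi_j\rho\|^2_{H^{-(n+2)}}}{\omega_j^2},\qquad\omega_j^2=e^{|j|}\max_{|w-j|_\infty\le2}e^{b(w)}\varphi(w).\tag{7}$$
Here $\|\rho\|_{H^{-k}}^2=\int(1+|\xi|^2)^{-k}\,|\int e^{i\xi^\top w}\rho(dw)|^2\,d\xi$. This is a kernel norm, and minimum-distance estimation in such norms is a known technique (Briol et al., 2019). The weights are chosen to match the sampling error in each part of the tail.

To decide whether to explore, we measure the excitation of a feedback policy by
$$\mathcal E(\pi)=\lambda_{\min}\left(\sum_{t=1}^{T-1}\int\frac{z_t(x)z_t(x)^\top}{1+|z_t(x)|^2}\,e^{-|x|^2}dx\right),\qquad z_t(x)=(x,\pi_t(x)).$$
We call $\pi$ *self-exploring* if $\mathcal E(\pi)>0$. For the linear policy $(K_t)$ this means
$$\big\{v\in\mathbb R^{n+m}:[I\ K_t^\top]v=0\text{ for }t=1,\dots,T-1\big\}=\{0\}.\tag{8}$$
This is the identifiability condition of Xu et al. (2025), with $t=0$ omitted because $x_0$ is deterministic.

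> **Algorithm 1.** Start from any $\theta^1\in\Theta$ and $\mu^1=\varphi$. Epoch $l=1,2,\dots$ consists of $N_l=2^l$ episodes.
>
> 1. Compute $\pi^{(l)}=\pi^{\theta^l,\mu^l}$ from (1).
> 2. Set $\sigma_l^2=N_l^{-1/2}$ if $\mathcal E(\pi^{(l)})<N_l^{-1/2}$, and $\sigma_l=0$ otherwise.
> 3. In each episode play $u_t=\pi^{(l)}_t(x_t)+\sigma_l\xi_t$. Here $\xi_0=0$, and the other $\xi_t$ are independent and uniform on $\{-1,1\}^m$.
> 4. From each episode of the epoch select one transition $(z_t,x_{t+1})$, with $t$ drawn independently and uniformly from $\{1,\dots,T-1\}$. Compute the minimum-norm least-squares estimate from these transitions. Let $\theta^{l+1}$ be a nearest point to it in $\Theta$.
> 5. Let $\bar\mu$ be the empirical law of the vectors $x_1^i-\bar x_1$ over the episodes $i$ of the epoch, where $\bar x_1$ is the average of the $x_1^i$. Choose $\mu^{l+1}\in\mathcal M$ that minimizes $\|\cdot-\bar\mu\|_*$ to within $1/N_l$.
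>
> If $\Theta=\{\theta\}$, take $\sigma_l=0$ and $\theta^l=\theta$ throughout.

Step 5 can be made measurable by searching a fixed countable dense subset of $\mathcal M$. Our concern is statistical, and we make no claim about running time.

### 3.2 Logarithmic and polynomial regret

**Theorem 1.** *Suppose Assumption 1 holds. Fix the true system $\theta\in\Theta$ and $\kappa>0$, and let*
$$\mathcal R_N=\begin{cases}\log N,&\lambda<2,\\N^{1-2/\lambda+\kappa},&\lambda\ge2.\end{cases}$$
*For all $N\ge2$ and $\mu\in\mathcal M$, Algorithm 1 satisfies the following.*

*(a) $\mathbb E\operatorname{Regret}(N)\le C(\mathcal R_N+\sqrt N)$.*

*(b) If $\Theta=\{\theta\}$, or if $\mathcal E(\pi^{\theta,\mu})\ge e_0>0$, then $\mathbb E\operatorname{Regret}(N)\le C\mathcal R_N$.*

*(c) If (8) holds at $\theta$, then (b) applies to all $\mu\in\mathcal M$ with a common $e_0$.*

*The constants $C$ are independent of $N$ and $\mu$. In (b) the constant may depend on $e_0$.*

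### 3.3 Proof sketch of Theorem 1

The full proof is in Appendix A.

**Step 1.** The estimates satisfy $\mathbb E\|\mu^l-\mu\|_*^2=O(N_l^{-1})$ and $\mathbb E\|\theta^l-\theta\|^2=O(N_l^{-1/2})$. The second bound improves to $O(N_l^{-1})$ under self-exploration.

**Step 2.** Suppose $\|\nu-\mu\|_*=\delta$. Up to subleading factors, a local smooth average of $\nu-\mu$ near $w$ is bounded both by $\delta\varphi(w)^{1/2}$ and by $\varphi(w)$. Interpolating between these bounds, the direct effect on the action at $x_t$ is at most about $\delta^\alpha\,\mathbb E_{\mathbb Q}[e^{\alpha|w_t|^2/4}\mid x_t]$. By (6), this is square integrable when $\alpha\lambda_t<2$.

**Step 3.** For $\alpha\le1$ with $\alpha\lambda<2$, the loss in one episode is
$$O\big(\|\theta^l-\theta\|^2+\|\mu^l-\mu\|_*^{2\alpha}+\sigma_l^2\big).$$

**Step 4.** Learning the noise thus costs $O(N_l^{1-\alpha})$ in epoch $l$, and we sum over the epochs.

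## 4 A matching lower bound

### 4.1 Minimax and generic lower bounds

The next assumption excludes problems in which the control cannot affect the state costs.

**Assumption 2.** $B\ne0$ and $Q\succ0$. Either $Q_T\succ0$, or $Q_T=0$ and $T\ge2$.

Let $\tau=T-1$ in the first case and $\tau=T-2$ in the second. Thus $\tau$ is the last stage with a nontrivial decision.

**Theorem 2.** *Let $\theta$ be feasible and suppose Assumption 2 holds. The following statements hold for all algorithms, including those that know $\theta$.*

*(a) There is $c>0$ such that every algorithm satisfies $\sup_{\mu\in\mathcal M_0}\mathbb E\operatorname{Regret}(N)\ge c\log N$ for all $N$.*

*(b) Let $\lambda>2$ and $\kappa>0$. For all large $N$ there is $\varphi_N\in\mathcal M_0$ such that every algorithm satisfies*
$$\mathbb P\big(\operatorname{Regret}(N)\ge N^{1-2/\lambda-\kappa}\big)\ge\tfrac13$$
*under at least one of the two noise laws $\varphi$ and $\varphi_N$.*

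*(c) Let $\lambda>2$. For every algorithm,*
$$\limsup_{N\to\infty}\frac{\log\mathbb E\operatorname{Regret}(N)}{\log N}\ge1-\frac2\lambda$$
*for all $\mu$ outside a meagre subset of $\mathcal M$. The same holds with $\mathcal M_0$ in place of $\mathcal M$.*

Under Assumptions 1 and 2, if $\theta$ is known or (8) holds, Theorems 1 and 2 give
$$\inf_{\text{algorithms}}\ \sup_{\mu\in\mathcal M}\ \mathbb E\operatorname{Regret}(N)=\begin{cases}\Theta(\log N),&\lambda<2,\\N^{1-2/\lambda+o(1)},&\lambda\ge2.\end{cases}$$
For $\lambda\ge4$ this holds with unknown $\theta$ and no identifiability condition.

The next result shows that (8) is generically unnecessary for every $\lambda$, and that nonlinear policies are generically necessary.

**Theorem 3.** *Let $\theta$ be feasible and suppose Assumption 2 holds. Assume also that $\tau\ge1$, $A\ne0$, and $B$ has full column rank. There is an open dense subset of $\mathcal M$, and one of $\mathcal M_0$, on which the following hold.*

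*(a) The optimal policy is self-exploring, so Theorem 1(b) applies under Assumption 1.*

*(b) There is $c_\mu>0$ such that $\operatorname{Gap}_\mu(\pi)\ge c_\mu$ for every policy of the form $u_t=K_t'x_t+g_t$, where the $K_t'$ are matrices and $(g_t)$ is independent of the noise in the episode.*

Part (b) covers the policies played by both algorithms of Xu et al. (2025). Those algorithms therefore have linear regret under arbitrarily small departures from the Gaussian model for which they were designed.

### 4.2 Proof sketch of Theorem 2

The full proofs of Theorems 2 and 3 are in Appendix B.

**Step 1.** Viewed as a function of the noise sequence, a good control must be close in mean square to the optimal one. Hence no policy is good for two laws whose optimal policies differ.

**Step 2.** We change the density on a unit ball near $rv$, where $r\approx\sqrt{2\log N}$ and $v$ is a top eigenvector in (5). This ball is unlikely to be observed in $N$ episodes.

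**Step 3.** At a state $x$, the change moves the optimal action by roughly $q_t(rv\mid F_tx)$. We square this, weight it by the $\mathbb Q$-density of $x$, and optimize over $x$. The result is $e^{-r^2/\lambda}=N^{-2/\lambda}$. Choosing the *last* stage with $\lambda_t=\lambda$ ensures that later stages cannot cancel this effect.

**Step 4.** The construction works around a dense set of laws, so a category argument gives (c). A smooth one-parameter family gives (a).

## 5 Examples

**One step.** For $T=1$ we have $\lambda=(1-\gamma\|Q_T\|)^{-1}$, so $\beta=(2\gamma\|Q_T\|-1)_+$. The transition occurs at half the breakdown value of $\gamma$. This is where $e^{\gamma V_T(y+w)}$ ceases to have finite variance.

**Effect of the horizon.** Take $n=m=1$, $A=B=Q=1$, $R=10$, $Q_T=6$ and $\gamma=1/15$. Then $P_t=6$, $S_t=5/3$, $F_t=1/2$ and $L_t=1/3$ at every stage, and
$$\lambda=\frac53+\frac{40}{33}\Big(1-\big(\tfrac{25}{36}\big)^{T-1}\Big).$$
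With known matrices, the minimax regret is $\Theta(\log N)$ for $T=1$ and $N^{1/55+o(1)}$ for $T=2$. The exponent increases to $29/95$ as $T\to\infty$.

Here $\gamma P_t=2/5<1/2$, so every integrand in (1) has finite variance for each fixed $y$. The polynomial regret comes from the term $2L_tX_tL_t^\top$ in (5).

**Effect of the risk parameter.** Under Assumption 2, let $(0,\gamma_c)$ be the maximal interval of this form on which $\theta$ is feasible. It is bounded, because $P_{\tau+1}\succ0$ does not depend on $\gamma$. On this interval $\lambda$ is continuous, and $\lambda\to1$ as $\gamma\downarrow0$.

Moreover, $\lambda\to\infty$ as $\gamma\uparrow\gamma_c$. Otherwise all $S_t$ would stay bounded along a sequence tending to $\gamma_c$. Backward induction in (2) would then give feasibility at $\gamma_c$, and hence slightly beyond it. So for every such system, each exponent in $[0,1)$ occurs for some $\gamma$.

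## 6 Conclusion and Future Work

We determined the optimal regret exponent of episodic LEQR with an unknown noise distribution. When the tails must be learned, risk aversion changes the rate of learning, and the rate can be read from the Gaussian Riccati equation.

Several questions remain. We have not determined the subpolynomial factors for $\lambda\ge2$, and our constants are not explicit in $T$ or the dimensions. We have not proved that the $\sqrt N$ term is necessary when self-exploration fails. Our agent also knows the leading quadratic term of the log-density, the envelope $b$, and a prior set satisfying Assumption 1. Reducing this knowledge and finding an efficient implementation are natural next steps.

---

## Appendix A. Regret Analysis for Algorithm 1

### A.1 Preliminaries

We write $f=o_k(z)$, for $k=1,2$, if for every $\eta>0$ there is $C_\eta$ such that
$$|f(z)|\le C_\eta+\eta|z|^k\quad\text{for all }z.$$
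The constants $C_\eta$ must be uniform over the systems in $\Theta$, the laws in $\mathcal M$, the stages, and any bounded auxiliary parameters.

A function bounded in absolute value by $e^{o_2(z)}$ is called *tame*. The symbol $\Gamma(z)\ge1$ denotes a radial, nondecreasing tame function that may change from line to line. Constants $c,C>0$ never depend on the noise laws unless we say so. We use four elementary facts.

- **(T1)** Products of tame functions are tame. So is the composition of a tame function with a map of at most linear growth.
- **(T2)** If $p(\cdot\mid y)$ is Gaussian with bounded covariance and mean $O(1+|y|)$, then $\int\Gamma(y,w)\,p(dw\mid y)$ is tame in $y$.
- **(T3)** A tame function belongs to $L^p$ of a Gaussian measure for every $p<\infty$. By Hölder's inequality, multiplication by it maps $L^p$ boundedly into $L^{p'}$ for $p'<p$.
- **(T4)** Shifting the argument or the mean of a nondegenerate Gaussian kernel with affine mean by $o_1$ multiplies its density by $e^{o_2}$.

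**Lemma 1.** *For $\theta\in\Theta$ and $\mu=h\varphi\in\mathcal M$, the functions $V_t,W_t$ are finite, convex and smooth, and $\pi_t=\pi_t^{\theta,\mu}$ is smooth. Their derivatives of each order are tame. Moreover,*
$$V_t-V_t^\circ=o_2,\qquad W_t-W_t^\circ=o_2,$$
$$\nabla V_t(x)=P_tx+o_1(x),\qquad\nabla W_t(y)=\widetilde P_{t+1}y+o_1(y),\qquad\pi_t(x)=K_tx+o_1(x),$$
*and*
$$q_t^\mu(w\mid y):=e^{\gamma V_{t+1}(y+w)-\gamma W_t(y)}h(w)\varphi(w)=q_t(w\mid y)\,e^{o_2(y,w)}.\tag{9}$$
*The policy $\pi^{\theta,\mu}$ is optimal, and $J^\star=V_0(x_0)$.*

*Proof.* We use backward induction. By (3) and the induction hypothesis,
$$e^{\gamma V_{t+1}(y+w)}h(w)\varphi(w)=e^{\gamma W_t^\circ(y)}q_t(w\mid y)e^{o_2(y,w)}.$$
Integrate in $w$, using (T2) for the upper bound and Jensen's inequality for the lower bound. This gives $W_t-W_t^\circ=o_2$, and hence (9). Hölder's inequality shows that $W_t$ is convex.

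The same display justifies differentiation under the integral. Each derivative of $W_t$ is a polynomial in $q_t^\mu$-expectations of products of derivatives of $V_{t+1}$. It is tame by (9) and (T2).

The function $G_t$ is jointly convex, $\nabla^2_{uu}G_t\succeq R$, and
$$G_t(x,u)=V_t^\circ(x)+\tfrac12(u-K_tx)^\top H_t(u-K_tx)+o_2(x,u).\tag{10}$$
Comparing the minimizer with $u=K_tx$ gives $\pi_t-K_tx=o_1$ and $V_t-V_t^\circ=o_2$.

The implicit function theorem applies to $\nabla_uG_t(x,\pi_t(x))=0$. Each derivative of $\pi_t$ is a polynomial in the bounded matrix $(\nabla_{uu}^2G_t)^{-1}$ and derivatives of $G_t$, so it is tame. The same then holds for $V_t(x)=G_t(x,\pi_t(x))$. This function is convex because it is a partial minimum of a jointly convex function.

For the gradient estimates, let $f$ be smooth and convex with $f(x)=\frac12x^\top Px+o_2(x)$. For a unit vector $e$, $\eta\in(0,1)$ and $s=\sqrt\eta(1+|x|)$,
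$$e^\top\nabla f(x)\le\frac{f(x+se)-f(x)}s\le e^\top Px+C\sqrt\eta\,|x|+C_\eta'.$$
Thus $\nabla f(x)=Px+o_1(x)$. This applies to both $V_t$ and $W_t$.

Finally, $\exp(\gamma\sum_{k<t}c(x_k,u_k)+\gamma V_t(x_t))$ has nondecreasing expectation under every policy. It has constant expectation under $\pi^{\theta,\mu}$. This proves optimality. ∎

Write $y_t(x)=Ax+B\pi_t(x)$, so that $y_t(x)=F_tx+o_1(x)$. The first-order conditions for (1) are
$$\begin{gathered}\nabla W_t(y)=\int\nabla V_{t+1}(y+w)\,q_t^\mu(w\mid y)\,dw,\\R\pi_t(x)=-B^\top\nabla W_t(y_t(x)),\qquad\nabla V_t(x)=Qx+A^\top\nabla W_t(y_t(x)).\end{gathered}\tag{11}$$

### A.2 Bounds for the estimation errors

**Proposition 1.** *For $\mu,\nu\in\mathcal M$,*
$$\|\mu-\nu\|_*^2\le C\|\mu-\nu\|_{L^1}.\tag{12}$$
*Moreover, $\mathbb E\|\mu^{l+1}-\mu\|_*^2\le C/N_l$.*

*Proof.* Let $\Psi(w)^2=\sum_{j:|w-j|_\infty\le2}\omega_j^{-2}$. By (7),
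$$\int\Psi^2e^b\varphi\,dw\le4^n\sum_je^{-|j|}<\infty.\tag{13}$$
The function $w\mapsto\chi_j(w)e^{i\xi^\top w}$ is bounded by one and is $C(1+|\xi|)$-Lipschitz. Hence point masses satisfy
$$\|\delta_w\|_*\le C\Psi(w),\qquad\|\delta_{w+e}-\delta_w\|_*\le C|e|\Psi(w)\quad(|e|\le1).$$
The first bound gives $\|\mu-\nu\|_*\le C\int\Psi\,d|\mu-\nu|$. The Cauchy–Schwarz inequality and (13) now give (12). In particular, $\mathcal M$ has finite diameter in $\|\cdot\|_*$.

The action $u_0$ is the same throughout an epoch. Therefore $x_1^i-\bar x_1=w_0^i-\bar w$, where $\bar w$ is the average of the $w_0^i$. Let $\bar\Psi$ be the average of the $\Psi(w_0^i)$. On the event $|\bar w|\le1$,
$$\|\bar\mu-\mu\|_*\le\Big\|\frac1{N_l}\sum_i\delta_{w_0^i}-\mu\Big\|_*+C|\bar w|\,\mathbb E\Psi+C|\bar\Psi-\mathbb E\Psi|.$$
Each term has second moment $O(1/N_l)$, by (13) and the variance formula in a Hilbert space. Also,
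$$\|\mu^{l+1}-\mu\|_*\le2\|\bar\mu-\mu\|_*+1/N_l.$$
The event $|\bar w|>1$ has probability $O(1/N_l)$, and on it we use the diameter bound. ∎

**Proposition 2.** *Conditionally on the data before epoch $l$,*
$$\mathbb E\|\theta^{l+1}-\theta\|^2\le\frac C{N_le_l},\qquad e_l=\max\{\mathcal E(\pi^{(l)}),N_l^{-1/2}\}.$$

*Proof.* We may assume that $\Theta$ is not a singleton. All policies played have uniformly linear growth. So for $t\ge1$ we have $|\theta z_{t-1}|\le C$ with probability at least $1/2$. Since $h\ge e^{-b}$, the density of $x_t$ is at least $ce^{-|x|^2}$.

For a selected regressor $z$, let $Y=zz^\top/(1+|z|^2)$. Averaging over the exploration noise gives
$$\mathbb EY\succeq c\sum_{t=1}^{T-1}\int\frac{z_t(x)z_t(x)^\top+\sigma_l^2\operatorname{diag}(0,I_m)}{1+|z_t(x)|^2}\,e^{-|x|^2}dx,$$
where $z_t(x)=(x,\pi_t^{(l)}(x))$. Thus $\mathbb EY\succeq c\,\mathcal E(\pi^{(l)})I$. For $|x|\le1$ and any vectors $a_1,a_2$,
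$$\big(a_1^\top x+a_2^\top\pi_t^{(l)}(x)\big)^2+\sigma_l^2|a_2|^2\ge c\sigma_l^2\big((a_1^\top x)^2+|a_2|^2\big).$$
So we also have $\mathbb EY\succeq c\sigma_l^2I$. By Step 2 of the algorithm, $\mathbb EY\succeq ce_lI$.

We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). For independent $d\times d$ matrices $0\preceq Y_i\preceq I$ with $a=\lambda_{\min}(\sum_i\mathbb EY_i)$, it gives
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iY_i\Big)\le a/2\Big)\le de^{-a/8}.$$
Hence the Gram matrix $U$ of the selected regressors satisfies $U\succeq cN_le_lI$, except on an event of probability at most $C/(N_le_l)$.

Only one transition is taken from each episode, so the selected noises are independent of all the selected regressors. Given the regressors, with $U\succ0$, the mean squared Frobenius error of least squares is $\mathbb E|w|^2\operatorname{tr}U^{-1}$. Projection onto $\Theta$ at most doubles the error. On the exceptional event we use the diameter of $\Theta$. ∎

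### A.3 Perturbation analysis of the Bellman equation

We compare the models $(\theta,\mu)$ and $(\hat\theta,\nu)$, and mark the quantities of the second by hats. Put
$$\epsilon=\|\hat\theta-\theta\|,\qquad\delta=\|\nu-\mu\|_*,\qquad|f|_1=|f|+|\nabla f|.$$
Define the intermediate function
$$\bar W_t(y)=\frac1\gamma\log\int e^{\gamma V_{t+1}(y+w)}\nu(dw).$$
Then $\bar W_t-W_t$ is the direct effect of changing the law of $w_t$, and $\hat W_t-\bar W_t$ is the effect inherited from later stages. Set
$$a_t(x)=|\hat\pi_t-\pi_t|(x)+|\hat V_t-V_t|_1(x),\qquad i_t(x)=|\hat W_t-\bar W_t|_1(y_t(x)),\qquad a_T=0.$$

**Proposition 3.**

*(a) If $\nu=\mu$, then $a_t(x)\le\Gamma(x)\epsilon$.*

*(b) Let $\hat\theta=\theta$ and $\alpha\in(0,1]$. If $\alpha\lambda_k<2$ for all $k>t$, then $\|i_t(x_t)\|_{L^p(\mathbb Q)}\le C\delta^\alpha$ for some $p>2$. If also $\alpha\lambda_t<2$, the same holds for $a_t$. Neither $p$ nor $C$ depends on $\mu,\nu$.*

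The proof uses two one-step estimates.

**Lemma 2.** *Let $q_t^s$ be the Gaussian kernel (3) built from $(1-s)P_{t+1}+s\hat P_{t+1}$ in place of $P_{t+1}$. Then*
$$|\hat W_t-\bar W_t|_1(y)\le\int_0^1\!\!\int\Gamma(y,w)\,a_{t+1}(y+w)\,q_t^s(w\mid y)\,dw\,ds,\tag{14}$$
$$a_t(x)\le\Gamma(x)\,|\hat G_t-G_t|_1(x,\pi_t(x)),\tag{15}$$
$$|\nabla_u(\hat G_t-G_t)(x,\pi_t(x))|\le\Gamma(x)\,|\hat\pi_t(x)-\pi_t(x)|.\tag{16}$$

*Proof.* Let $D=\hat V_{t+1}-V_{t+1}$ and $V^s=V_{t+1}+sD$. Let $\mathbb E^s$ denote expectation under the law proportional to $e^{\gamma V^s(y+w)}\nu(dw)$. The proof of (9) shows that this law has density at most $\Gamma q_t^s$. Differentiating in $s$ gives
$$\hat W_t(y)-\bar W_t(y)=\int_0^1\mathbb E^s[D(y+w)]\,ds.$$
The $y$-gradient of the integrand is $\mathbb E^s[\nabla D]+\gamma\operatorname{Cov}^s(D,\nabla V^s)$. This proves (14).

Next let $g=\nabla_u\hat G_t(x,\pi_t(x))$, which equals $\nabla_u(\hat G_t-G_t)(x,\pi_t(x))$. Strong convexity gives $|\hat\pi_t-\pi_t|\le C|g|$. The tame Hessian of $\hat G_t$ gives (16). Finally,
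$$\hat V_t(x)-V_t(x)=\big[\hat G_t(x,\hat\pi_t)-\hat G_t(x,\pi_t)\big]+(\hat G_t-G_t)(x,\pi_t).$$
The same decomposition holds for gradients, since $\nabla V_t(x)=\nabla_xG_t(x,\pi_t(x))$. In both cases the bracket is at most $\Gamma(x)|\hat\pi_t-\pi_t|$. This proves (15). ∎

**Lemma 3.** *For every $\alpha\in(0,1]$,*
$$|\bar W_t-W_t|_1(y)\le\delta^\alpha\int\Gamma(y,w)\,e^{\alpha|w|^2/4}\,q_t(w\mid y)\,dw.$$

*Proof.* Let $g(y,w)=e^{\gamma V_{t+1}(y+w)-\gamma W_t(y)}$. Then
$$\bar W_t-W_t=\frac1\gamma\log(1+\zeta),\qquad\zeta(y)=\int g(y,w)\,(\nu-\mu)(dw).\tag{17}$$
As in Lemma 1, $\bar W_t-W_t^\circ=o_2$. Thus $1+\zeta=e^{o_2(y)}$, and $|\bar W_t-W_t|_1\le\Gamma|\zeta|_1$.

Let $f$ be $g$ or a component of $\nabla_yg$. By Lemma 1, the $w$-derivatives of $f$ up to order $n+2$ are bounded by $\Gamma(y,w)q_t(w\mid y)/\varphi(w)$. On the cube $j+[-1,1]^n$, the logarithms of $q_t$ and $\varphi$ vary by $O(1+|y|+|j|)$, which can be absorbed into $\Gamma$.

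We bound $\int f\chi_j^2\,d(\nu-\mu)$ in two ways. The first uses Sobolev duality and
$$\|\chi_j(\nu-\mu)\|_{H^{-(n+2)}}\le\delta\omega_j\le\delta\,\Gamma(j)\varphi(j)^{1/2}.$$
The second uses the density bound $|\nu-\mu|\le e^b\varphi$. Together they give
$$\begin{aligned}\Big|\int f\chi_j^2\,d(\nu-\mu)\Big|&\le\Gamma(y,j)\frac{q_t(j\mid y)}{\varphi(j)}\min\{\delta\varphi(j)^{1/2},\varphi(j)\}\\&\le\delta^\alpha\,\Gamma(y,j)\,q_t(j\mid y)\,\varphi(j)^{-\alpha/2}.\end{aligned}$$
Sum over $j$ and compare each term with the integral over its cube. ∎

*Proof of Proposition 3.* Both parts use backward induction.

(a) Here $\bar W_t=W_t$. If $a_{t+1}\le\Gamma\epsilon$, then (14) and (T2) give $|\hat W_t-W_t|_1\le\Gamma\epsilon$. Since
$$(\hat G_t-G_t)(z)=(\hat W_t-W_t)(\hat\theta z)+W_t(\hat\theta z)-W_t(\theta z),$$
Lemma 1 gives $|\hat G_t-G_t|_1\le\Gamma\epsilon$. Now apply (15).

(b) Here $q_t^s=q_t$. In (14), take $y=y_t(x)$, change variables to $x'=y+w$, and use (T4). This gives
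$$i_t(x_t)\le\mathbb E_{\mathbb Q}\big[\Gamma(x_t,x_{t+1})\,a_{t+1}(x_{t+1})\mid x_t\big].$$
The bound on $i_t$ follows from the induction hypothesis, conditional Jensen and (T3), after decreasing $p$ slightly.

Suppose also that $\alpha\lambda_t<2$. Choose $a$ with $\alpha/4<a<1/(2\lambda_t)$, and put
$$M(x)=\int e^{a|w|^2}q_t(w\mid F_tx)\,dw.$$
By Lemma 3 and (T4),
$$|\bar W_t-W_t|_1(y_t(x))\le\delta^\alpha\,\Gamma(x)M(x).\tag{18}$$
For the two conditionally independent copies in (6),
$$\mathbb E_{\mathbb Q}M(x_t)^2=\mathbb E\,e^{a(|w_t|^2+|w_t'|^2)}<\infty,$$
because $(w_t,w_t')$ is Gaussian and $2a\lambda_t<1$.

The function $M$ is the exponential of a quadratic polynomial. Gaussian integrability of such functions is an open condition, so $M(x_t)\in L^p(\mathbb Q)$ for some $p>2$. Finally, (15) and (18) give $a_t\le\Gamma\cdot(i_t+\delta^\alpha M)$, and (T3) completes the induction. ∎

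### A.4 Suboptimality gap due to the model mismatch

**Proposition 4.** *Let $(\theta,\mu)$ be the true model, and let $\alpha\in(0,1]$ satisfy $\alpha\lambda<2$. For $\hat\theta\in\Theta$, $\nu\in\mathcal M$ and $\sigma\in[0,1]$, the policy $u_t=\pi_t^{\hat\theta,\nu}(x_t)+\sigma\xi_t$ has gap at most*
$$C(\epsilon^2+\delta^{2\alpha}+\sigma^2).$$

*Proof.* We first show that the gap is uniformly bounded. Drive this policy and the linear policy $K(\hat\theta)$ by the same noise sequence $\mathbf w$. By Lemma 1, their states and controls differ by $o_1(\mathbf w)$, uniformly in $\xi$. Their costs therefore differ by $o_2(\mathbf w)$.

By Assumption 1 and compactness, $\gamma$ times the Hessian of the linear policy's cost is at most $(1-c)I$. Since $h\le e^b$, the gap is at most $C$. We may thus assume $\epsilon\le\epsilon_0$, for a constant $\epsilon_0>0$ chosen below.

Using the value functions of the true model, set
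$$\Delta_t=G_t(x_t,u_t)-V_t(x_t),\qquad Z_t=\exp\Big(\gamma\sum_{k<t}c(x_k,u_k)+\gamma V_t(x_t)-\gamma J^\star\Big).$$
Then $Z_0=1$, $\mathbb EZ_T=e^{\gamma\operatorname{Gap}}$ and $\mathbb EZ_{t+1}=\mathbb E[Z_te^{\gamma\Delta_t}]$. Since $s\le e^s-1\le se^s$ for $s\ge0$, telescoping gives
$$\operatorname{Gap}\le\sum_{t<T}\mathbb E\big[Z_te^{\gamma\Delta_t}\Delta_t\big].\tag{19}$$
Taylor's formula and Proposition 3(a) give
$$\Delta_t\le\Gamma(x_t)\Big(\epsilon^2+\sigma^2+|\pi_t^{\theta,\nu}-\pi_t^{\theta,\mu}|^2(x_t)\Big).$$

Condition on $\xi$ and let $\mathbf x=(x_0,\dots,x_t)$. The density of $(x_1,\dots,x_t)$, multiplied by $Z_te^{\gamma\Delta_t}$, equals
$$\prod_{k\le t}e^{\gamma\Delta_k}\prod_{k<t}q_k^\mu(x_{k+1}-\theta z_k\mid\theta z_k).$$
The gains are Lipschitz on $\Theta$, so $u_k-K_kx_k=O(\epsilon|x_k|)+o_1(x_k)$. By (9) and (10), the product is at most $\Gamma(\mathbf x)e^{C\epsilon|\mathbf x|^2}$ times the $\mathbb Q$-density of the path. Thus (19) is at most
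$$\sum_{t<T}\mathbb E_{\mathbb Q}\Big[\Gamma(\mathbf x)e^{C\epsilon_0|\mathbf x|^2}\big(\epsilon^2+\sigma^2+|\pi_t^{\theta,\nu}-\pi_t^{\theta,\mu}|^2(x_t)\big)\Big].$$

Take $p>2$ from Proposition 3(b). For $\epsilon_0$ small enough, $\Gamma e^{C\epsilon_0|\mathbf x|^2}\in L^{p/(p-2)}(\mathbb Q)$. Hölder's inequality completes the proof. ∎

### A.5 Proof of Theorem 1

Take $\alpha=1$ if $\lambda<2$. Otherwise take $\alpha\in(0,2/\lambda)$ with $\alpha\ge2/\lambda-\kappa$. Let $\epsilon_l=\|\theta^l-\theta\|$ and $\delta_l=\|\mu^l-\mu\|_*$. Proposition 1 and Jensen's inequality give $\mathbb E\delta_l^{2\alpha}\le CN_l^{-\alpha}$. By Proposition 4,
$$\mathbb E\operatorname{Regret}(N)\le C\sum_{l:\,N_l\le2N}\Big(N_l^{1-\alpha}+N_l\,\mathbb E[\epsilon_l^2+\sigma_l^2]\Big).\tag{20}$$
The terms $N_l^{1-\alpha}$ sum to $O(\mathcal R_N)$.

(a) Proposition 2 and the choice of $\sigma_l$ give $\mathbb E[\epsilon_l^2+\sigma_l^2]\le CN_l^{-1/2}$. Substitute this into (20).

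(b) If $\Theta=\{\theta\}$, then $\epsilon_l=\sigma_l=0$. Suppose instead that $\mathcal E(\pi^{\theta,\mu})\ge e_0$.

The map $z\mapsto zz^\top/(1+|z|^2)$ is Lipschitz. For $t\ge1$ we have $X_t\succeq I$, so the $\mathbb Q$-density of $x_t$ is at least $ce^{-|x|^2}$. Proposition 3 therefore gives
$$|\mathcal E(\pi^{(l)})-\mathcal E(\pi^{\theta,\mu})|\le C(\epsilon_l+\delta_l^\alpha).$$
By Markov's inequality,
$$\mathbb P\big(\mathcal E(\pi^{(l)})<e_0/2\big)\le C\,\mathbb E[\epsilon_l^2+\delta_l^2]\le CN_l^{-1/2}.$$
Applying Proposition 2 separately on this event and on its complement yields
$$\mathbb E\epsilon_{l+1}^2\le CN_l^{-1/2}\cdot N_l^{-1/2}+\frac C{N_le_0}\le\frac C{N_l}.$$
Once $N_l^{-1/2}\le e_0/2$, exploration occurs only on the same event. Hence $\mathbb E\sigma_l^2\le C/N_l$. The remaining terms in (20) therefore sum to $O(\log N)$.

(c) By (8), for each unit vector $(a_1,a_2)$ there is $t\ge1$ such that $d=a_1+K_t^\top a_2$ satisfies $|d|\ge c$. By Lemma 1,
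$$a_1^\top x+a_2^\top\pi_t^{\theta,\mu}(x)=d^\top x+o_1(x)$$
uniformly in $\mu$. For a large fixed $r$, this is at least one on the unit ball centered at $rd/|d|$. Integrating over that ball gives a uniform positive lower bound on $\mathcal E(\pi^{\theta,\mu})$. ∎

## Appendix B. Lower Bounds and Generic Noise Distributions

Throughout this appendix $\theta$ is fixed, we use Appendix A with $\Theta=\{\theta\}$, and we write $\pi^\mu=\pi^{\theta,\mu}$.

A policy determines its controls as functions of the past noise in the episode and an independent seed. An algorithm determines $\pi^i$ as a function of the noise in earlier episodes and independent seeds. Neither representation depends on the noise law.

### B.1 No policy is good for two different laws

**Proposition 5.** *There is a tame function $\Gamma$ such that, for all $\mu,\nu\in\mathcal M$, all $t$ and every policy $\pi$,*
$$\operatorname{Gap}_\mu(\pi)+\operatorname{Gap}_\nu(\pi)\ge\operatorname{Sep}_t(\mu,\nu):=\mathbb E_{\mathbb Q}\frac{|\pi_t^\mu(x_t)-\pi_t^\nu(x_t)|^2}{\Gamma(x_t)}.$$

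*Proof.* Let $u^\mu(\mathbf w)$ and $x^\mu(\mathbf w)$ be the optimal control and state sequences, as functions of the noise sequence. Define
$$\mathbb Q^\mu(d\mathbf w)=e^{\gamma\mathcal C(u^\mu,\mathbf w)-\gamma J^\star}\mu^{\otimes T}(d\mathbf w)=\prod_{k<T}q_k^\mu(w_k\mid y_k(x_k^\mu))\,d\mathbf w.$$
We keep the seed independent, with its original law. If $u$ is the control sequence of $\pi$, Jensen's inequality gives
$$\operatorname{Gap}_\mu(\pi)=\frac1\gamma\log\mathbb E_{\mathbb Q^\mu}e^{\gamma(\mathcal C(u)-\mathcal C(u^\mu))}\ge\mathbb E_{\mathbb Q^\mu}[\mathcal C(u)-\mathcal C(u^\mu)].$$
We may assume that the gap is finite. Then $u\in L^2(\mathbb Q^\mu)$.

Put $d_k=x_k-x_k^\mu$. The vector $d_{k+1}=Ad_k+B(u_k-u_k^\mu)$ is determined before $w_k$ is drawn. Expand the quadratic cost around the optimal trajectory. By (11), the linear term at stage $k<T$ is
$$\nabla V_k(x_k^\mu)^\top d_k-\nabla W_k(y_k(x_k^\mu))^\top d_{k+1},$$
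and the terminal linear term is $\nabla V_T(x_T^\mu)^\top d_T$. By the first identity in (11) and $d_0=0$, their expectations sum to zero. Since $R\succ0$, we obtain
$$\operatorname{Gap}_\mu(\pi)\ge c\,\mathbb E_{\mathbb Q^\mu}|u-u^\mu|^2.\tag{21}$$

By (9) and (T4), the densities of $\mathbb Q^\mu$ and $\mathbb Q^\nu$ are both at least $1/\Gamma(\mathbf w)$ times the $\mathbb Q$-density of $\mathbf w$. Adding (21) for the two laws gives
$$\operatorname{Gap}_\mu(\pi)+\operatorname{Gap}_\nu(\pi)\ge\mathbb E_{\mathbb Q}\frac{|u^\mu(\mathbf w)-u^\nu(\mathbf w)|^2}{\Gamma(\mathbf w)}.$$
We have $|x_t^\mu-x_t^\nu|\le C|u^\mu-u^\nu|$, and $\nabla\pi_t^\nu$ is tame. Hence
$$|\pi_t^\mu(x_t^\mu)-\pi_t^\nu(x_t^\mu)|\le\Gamma(\mathbf w)\,|u^\mu-u^\nu|.$$

Change variables from $\mathbf w$ to $\mathbf x=(x_1^\mu,\dots,x_T^\mu)$. This is a triangular bijection with unit Jacobian, and $w_k=x_{k+1}-F_kx_k+o_1(x_k)$. By (T4), the sum of the gaps is at least
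$$\mathbb E_{\mathbb Q}\big[|\pi_t^\mu-\pi_t^\nu|^2(x_t)/\Gamma(\mathbf x)\big].$$
Finally, conditional Jensen and (T2) give $\mathbb E_{\mathbb Q}[1/\Gamma(\mathbf x)\mid x_t]\ge1/\Gamma(x_t)$, with a new $\Gamma$ on the right. ∎

### B.2 An unobserved perturbation of the tail

**Proposition 6.** *Suppose Assumption 2 holds and $\lambda>2$. Let $t$ be the last stage with $\lambda_t=\lambda$, and let $\kappa>0$. There are laws $\varphi_N\in\mathcal M_0$ with $\|\varphi_N-\varphi\|_{L^1}=o(1/N)$ and the following property. For each fixed $s\in(0,1]$ and $\mu^\circ\in\mathcal M$, the laws*
$$\mu=(1-s)\mu^\circ+s\varphi,\qquad\nu=(1-s)\mu^\circ+s\varphi_N$$
*satisfy $\operatorname{Sep}_t(\mu,\nu)\ge N^{-2/\lambda-\kappa}$ for all large $N$.*

*Proof.* Write $S,L,X,P$ for $S_t,L_t,X_t,P_{t+1}$. Since $\lambda_t>2$, we have $P\ne0$. Assumption 2 then gives $P\succ0$.

*Step 1: construction.* Let $v$ be a unit eigenvector of $S+2LXL^\top$ with eigenvalue $\lambda$. Put
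$$x^\circ=\frac2\lambda XL^\top v,\qquad I_1=\frac{2v^\top LXL^\top v}{\lambda^2},\qquad I_2=\frac{v^\top Sv}{2\lambda^2}.$$
Then
$$v-Lx^\circ=Sv/\lambda,\qquad I_1+2I_2=1/\lambda.\tag{22}$$
Choose $a\in\mathbb R^m$ such that $\ell=PBa$ is a unit vector and $\ell^\top Sv\ge0$.

By the choice of $t$, there is $\alpha\in(2/\lambda,1]$ with $\alpha\lambda_k<2$ for all $k>t$. Fix $\eta\in(0,1/4)$ so small that
$$k_\eta:=\frac{2/\lambda+4\eta}{(1-2\eta)^2}<\min\{\alpha,\,2/\lambda+\kappa\},$$
and set $r=\sqrt{2\log N}/(1-2\eta)$.

Let $\mathcal W$ be the unit ball centered at $r(v+\eta\ell)$, and let $\mathcal X$ be the unit ball centered at $\mathbb E_{\mathbb Q}x_t+rx^\circ$. For large $N$,
$$\varphi(\mathcal W)\le N^{-1-\eta},\qquad\mathbb Q(x_t\in\mathcal X)\ge e^{-r^2I_1-O(r)}.\tag{23}$$
For $t\ge1$, the second bound follows from $\frac12x^{\circ\top}X^{-1}x^\circ=I_1$. For $t=0$, the probability equals one.

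Let $\mathcal B$ be the unit ball at the origin. There is a unique polynomial $p_N$ of degree at most two such that
$$\psi=\mathbf 1_{\mathcal W}-p_N\mathbf 1_{\mathcal B}$$
is orthogonal in $L^2(\varphi)$ to all polynomials of degree at most two. Its coefficients solve a fixed invertible Gram system, so
$$\sup_{\mathcal B}|p_N|\le Cr^2\varphi(\mathcal W)=o(1/N).$$
Set $\varphi_N=(1+c_b\psi)\varphi$, where $c_b=1-e^{-\inf b}$. For large $N$ we have $|\psi|\le1$. Hence $\varphi_N\in\mathcal M_0$ and $\|\varphi_N-\varphi\|_{L^1}=o(1/N)$.

*Step 2: the direct effect.* We use the notation of Section A.3, with $\nu-\mu=sc_b\psi\varphi$. Constants may now depend on $s$ and $\eta$. Let $x\in\mathcal X$ and $y=y_t(x)$. Differentiating (17) gives
$$a^\top B^\top\nabla\zeta(y)=\gamma sc_b\int a^\top B^\top\big[\nabla V_{t+1}(y+w)-\nabla W_t(y)\big]\,g(y,w)\psi(w)\varphi(w)\,dw.\tag{24}$$
Uniformly for $x\in\mathcal X$ and $w\in\mathcal W$, (22) gives
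$$w-\gamma\widetilde P_{t+1}y=r(Sv/\lambda+\eta\ell)+o(r).$$
Note that $P(y+w)-\widetilde P_{t+1}y=P(w-\gamma\widetilde P_{t+1}y)$. By Lemma 1, for large $N$,
$$a^\top B^\top\big[\nabla V_{t+1}(y+w)-\nabla W_t(y)\big]=r(\ell^\top Sv/\lambda+\eta)+o(r)\ge1.$$

Since $S\succeq I$ and $\lambda>2$,
$$\tfrac12(Sv/\lambda+\eta\ell)^\top S^{-1}(Sv/\lambda+\eta\ell)\le I_2+\eta.$$
Also $g\varphi=q_te^{o_2}$. So the contribution of $\mathcal W$ to (24) is at least $e^{-r^2(I_2+\eta)-o(r^2)}$. By (22), this is at least $N^{-k_\eta/2-o(1)}$.

The contribution of $\mathcal B$ is at most $N^{-1+o(1)}$ in absolute value. It is negligible because $k_\eta<1$. Since $1+\zeta(y)=e^{o(r^2)}$, we obtain
$$|B^\top\nabla(\bar W_t-W_t)(y_t(x))|\ge e^{-r^2(I_2+\eta)-o(r^2)}\qquad(x\in\mathcal X).$$
Combining this with (22) and (23) gives
$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\mathcal X}(x_t)\,|B^\top\nabla(\bar W_t-W_t)(y_t(x_t))|^2\Big]\ge e^{-r^2(1/\lambda+2\eta)-o(r^2)}=N^{-k_\eta-o(1)}.\tag{25}$$

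*Step 3: later stages.* By (12), $\delta^2\le C/N$. Proposition 3(b) gives $\mathbb E_{\mathbb Q}i_t(x_t)^2\le CN^{-\alpha}$. Since $\alpha>k_\eta$, the triangle inequality in $L^2$ shows that (25) remains true with $\hat W_t$ in place of $\bar W_t$.

Now $B^\top\nabla(\hat W_t-W_t)(y_t(x))=\nabla_u(\hat G_t-G_t)(x,\pi_t(x))$, and every tame function is at most $N^{o(1)}$ on $\mathcal X$. By (16), $\operatorname{Sep}_t(\mu,\nu)\ge N^{-k_\eta-o(1)}$, which proves the claim. ∎

### B.3 Smooth perturbations at the last decision stage

Under Assumption 2, $V_{\tau+1}(x)=\frac12x^\top P_{\tau+1}x$ for every noise law, and $P_{\tau+1}\succ0$. Therefore
$$W_\tau(y)=W_\tau^\circ(y)+\frac1\gamma\log\int q_\tau(w\mid y)h(w)\,dw.\tag{26}$$

**Lemma 4.** *Suppose Assumption 2 holds.*

*(a) Along any segment $(\mu_s)_{s\in[0,1]}$ in $\mathcal M$, the function $\pi_\tau^{\mu_s}(x)$ is real analytic in $(s,x)$.*

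*(b) Let $x^1,\dots,x^k$ be points with distinct images under $L_\tau$, and let $d^1,\dots,d^k\in\mathbb R^n$. There is a bounded $\psi$ such that $\mu_s=(1+s\psi)\varphi\in\mathcal M_0$ for small $|s|$, and*
$$\partial_s\pi_\tau^{\mu_s}(x^i)\big|_{s=0}=-H_\tau^{-1}B^\top P_{\tau+1}d^i,\qquad i=1,\dots,k.$$

*Proof.* (a) The integral in (26) is positive, analytic in $y$, and affine in $s$. Apply the analytic implicit function theorem to $\nabla_uG_\tau=0$.

(b) Differentiating the same equation at $s=0$ gives
$$H_\tau\,\partial_s\pi_\tau^{\mu_s}(x)\big|_{s=0}=-B^\top P_{\tau+1}\int(w-L_\tau x)\,q_\tau(w\mid F_\tau x)\,\psi(w)\,dw.$$
Consider the components of $(w-L_\tau x^i)q_\tau(w\mid F_\tau x^i)$, together with $\varphi$ times the monomials of degree at most two. The Gaussian densities that appear are distinct, because the means $L_\tau x^i$ are distinct and $S_\tau\ne I$. Distinct Gaussian densities are linearly independent over the polynomials. So these functions are linearly independent, and by analyticity they remain so on the unit ball.

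Their Gram matrix on the unit ball is therefore invertible. A linear combination $\psi$ of their restrictions to the ball can have any prescribed integrals against them. Prescribe the vectors $d^i$ for the first group and zero for the second. ∎

### B.4 Proof of Theorem 2

(a) We integrate a two-point bound along a segment, a device also used by Liu (2026b). Apply Lemma 4(b) at $x^1=\mathbb E_{\mathbb Q}x_\tau$, with $B^\top P_{\tau+1}d^1\ne0$. By smoothness, there are $s_0>0$ and a neighborhood of $x^1$ on which
$$|\pi_\tau^{\mu_s}(x)-\pi_\tau^{\mu_{s'}}(x)|\ge c|s-s'|\qquad(s,s'\in[0,s_0]).$$
This neighborhood has positive probability under $\mathbb Q$, so $\operatorname{Sep}_\tau(\mu_s,\mu_{s'})\ge c|s-s'|^2$. For $s_0$ small we also have $\mathrm{KL}(\mu_s\|\mu_{s'})\le C|s-s'|^2$.

Let $g_i(s)$ be the expected gap in episode $i$ under $\mu_s$. Put $h_i=c_1/\sqrt i$ with a small constant $c_1\le s_0/2$. By Pinsker's inequality, the laws of the noise before episode $i$ under $\mu_s$ and $\mu_{s+h_i}$ are within total variation distance $1/2$. Proposition 5 gives
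$$g_i(s)+g_i(s+h_i)\ge c/i\qquad(0\le s\le s_0/2).$$
Integrating in $s$ and summing over $i$ yields $\int_0^{s_0}\sum_{i\le N}g_i(s)\,ds\ge c\log N$. This proves (a).

(b) Take $\mu,\nu$ from Proposition 6, applied with $\kappa/2$ in place of $\kappa$. By Proposition 5, for every sequence of $N$ policies the regrets evaluated under $\mu$ and $\nu$ sum to at least $N^{\beta-\kappa/2}$. For large $N$, one of them is therefore at least $N^{\beta-\kappa}$.

The laws of all $NT$ noise vectors under $\mu$ and $\nu$ are within total variation distance $o(1)$. Hence
$$\mathbb P_\mu\big(\operatorname{Regret}(N)\ge N^{\beta-\kappa}\big)+\mathbb P_\nu\big(\operatorname{Regret}(N)\ge N^{\beta-\kappa}\big)\ge1-o(1),\tag{27}$$
uniformly over algorithms. Taking $s=1$ proves (b).

(c) Fix the algorithm, and let $\mathcal N$ be $\mathcal M$ or $\mathcal M_0$. Write $R_N(\mu)$ for the expected regret.

We first show that $R_N$ is lower semicontinuous in $L^1$. The optimal value $J^\star=V_0(x_0)$ is continuous in $\mu$, by Proposition 3(b) with a small $\alpha$ and (12). From any convergent sequence of laws we can extract a subsequence whose densities converge almost everywhere. Fatou's lemma then shows that the gap of each fixed policy is lower semicontinuous. Gaps are nonnegative, so a second application of Fatou's lemma, to the noise in earlier episodes, gives the claim.

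Consequently, for each integer $k\ge1$, the set
$$\mathcal F_k=\{\mu\in\mathcal N:R_N(\mu)\le kN^{\beta-1/k}\text{ for all }N\}$$
is closed. Suppose that it contains a ball of $\mathcal N$ around some $\mu^\circ$. For a small fixed $s>0$, both laws in Proposition 6 lie in that ball for all large $N$. Then (27), with $\kappa<1/k$, contradicts the definition of $\mathcal F_k$. So every $\mathcal F_k$ is nowhere dense.

Since $R_N$ is nondecreasing in $N$, every law with $\limsup_N\log R_N/\log N<\beta$ lies in some $\mathcal F_k$. These laws therefore form a meagre set. ∎

### B.5 Proof of Theorem 3

We have $F_\tau=(I+BR^{-1}B^\top\widetilde P_{\tau+1})^{-1}A\ne0$, and so $L_\tau\ne0$. Choose $x^0,\dots,x^m$ with distinct images under $L_\tau$. Define
$$f^\mu(x)=\pi_\tau^\mu(x)-K_\tau x,\qquad\mathcal D(\mu)=\det\big[f^\mu(x^i)-f^\mu(x^0)\big]_{i=1}^m.$$

We claim that $\{\mathcal D\ne0\}$ is open and dense in both $\mathcal M$ and $\mathcal M_0$. At stage $\tau$ there is no inherited term. So (12), (15) and (18), with a small $\alpha$, show that $\mathcal D$ is continuous in $L^1$. This gives openness.

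The matrix $B^\top P_{\tau+1}$ is onto. By Lemma 4(b), we can therefore choose $\psi$ so that
$$\mathcal D((1+s\psi)\varphi)=s^m+O(s^{m+1}).$$
Hence some $\mu'\in\mathcal M_0$ has $\mathcal D(\mu')\ne0$. For any $\mu^\circ$, the function $s\mapsto\mathcal D((1-s)\mu^\circ+s\mu')$ is analytic on $[0,1]$ and nonzero at $s=1$. It is thus nonzero for arbitrarily small $s>0$. This gives density.

Now fix $\mu$ with $\mathcal D(\mu)\ne0$.

(a) Suppose $a_1^\top x+a_2^\top\pi_\tau^\mu(x)=0$ for all $x$. Since $f^\mu=o_1$, we get $a_1+K_\tau^\top a_2=0$, and then $a_2^\top f^\mu\equiv0$. The condition $\mathcal D(\mu)\ne0$ forces $a_2=0$, and hence $a_1=0$. As $\tau\ge1$ and $\pi_\tau^\mu$ is continuous, $\mathcal E(\pi^\mu)>0$.

(b) For each value of $(g_t)$, the controls of the given policy are affine in $\mathbf w$. The affine maps form a finite-dimensional, hence closed, subspace of $L^2(\mathbb Q^\mu)$. By (21), it suffices to show that $u^\mu$ is not affine.

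If it were, then $x^\mu$ would be affine too. The function $f^\mu(x_\tau^\mu)=u_\tau^\mu-K_\tau x_\tau^\mu$ would be both affine in $\mathbf w$ and $o_1(\mathbf w)$, and therefore constant. Since $\tau\ge1$, the map $\mathbf w\mapsto x_\tau^\mu$ is onto $\mathbb R^n$. Thus $f^\mu$ would be constant, contradicting $\mathcal D(\mu)\ne0$. ∎
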